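# Spurious Asymmetry and Mean Reversion in Semi-Modular Inference for Copula Models of Persistent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-modular inference protects a copula from doubtful marginals by mixing each parametric distribution function with the ranks, using an influence parameter $\gamma$. For independent data, cutting a correct marginal in this way does not change the point at which the posterior concentrates. We ask whether the same holds for a series as persistent as the daily bond yields to which the method has been applied. We fit a skew-normal copula, with correlation $\rho$ and skewness $\alpha$, to a nearly integrated Gaussian series and its lag. With the correct normal marginal, the conventional posterior recovers $\alpha=0$. Every fixed partial cut instead concentrates, exponentially fast, at a random skewness that is almost surely nonzero. The full cut fails differently: its posterior for $n(1-\rho)/\log\log n$ concentrates at $6$, whatever the true rate of mean reversion. For any influence parameters $\gamma_n\to0$, the same law holds with $\log\log\min(n,1/\gamma_n)$ in place of $\log\log n$. As a by-product, the normal-scores autocorrelation of a Gaussian random walk is $1-\{6+o_p(1)\}(\log\log n)/n$.

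## 1 Introduction

A misspecified marginal can corrupt inference for a copula, and a standard defense is to replace it by the ranks. Smith et al. (2025) formulate this as a cut posterior. Kock et al. (2026) extend it to semi-modular inference (SMI; Carmona and Nicholls, 2020), in which the copula is evaluated at a mixture of the parametric marginal, with weight $\gamma$, and the ranks, with weight $1-\gamma$. They show that the resulting semi-modular posterior (SMP) concentrates at a deterministic point, and argue that $\gamma$ is asymptotically irrelevant when the marginal is correct.

That argument requires the empirical distribution to be close to the true marginal. Their application, however, concerns about 900 daily bond yields with lag-one correlations between 0.995 and 0.997. Such a sample spans only a few mean-reversion times, and its histogram is largely an accident of the realized path. We therefore ask: **what does it cost to cut a correctly specified marginal of a persistent series?**

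We answer this for one series and its lag, in the local-to-unity framework of Phillips (1987). We use the SMI likelihood and the skew-normal copula of Kock et al., with unknown marginal parameters. A fixed partial cut creates asymmetric dependence with probability one (Theorem 1). A full or nearly full cut creates mean reversion of doubly logarithmic size, with a universal constant (Theorem 2).

Existing theory for rank-based estimation of copula time series holds the copula fixed as the sample grows (Chen and Fan, 2006; Bu et al., 2021), and neither effect arises there. Pritsker (1998) showed by simulation that inference based on the marginal density is unreliable for persistent interest rates. For integrated series, Dickey–Fuller statistics computed from ranks are studied by Granger and Hallman (1991), Breitung and Gouriéroux (1997) and Fotopoulos and Ahn (2003). Xie and Zhu (2026) study the random limits of Spearman's and Kendall's correlations between independent walks. These statistics use bounded functions of the ranks of the levels. A Gaussian or skew-normal copula uses unbounded ones, and we show that this changes the rate and makes the limit deterministic. Our proof uses the known description of Brownian local time near the minimum as a four-dimensional squared Bessel process, which Pitman and Tang (2022) apply to extreme order statistics. To our knowledge both theorems are new, as is the corollary on normal scores.

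Section 2 sets out the model, Section 3 states and interprets the results, Section 4 returns to the bond yields, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 Background

### 2.1 The skew-normal copula

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\phi_2(\cdot;\rho)$ the standard bivariate normal density. For a stationary series and its lag, the skew-normal density of Azzalini and Dalla Valle (1996) is $2\phi_2(x_1,x_2;\rho)\Phi(\alpha x_1+\alpha x_2)$. Both of its marginals have density
$$
s_\lambda(x)=2\phi(x)\Phi(\lambda x),\qquad \lambda=\frac{\alpha(1+\rho)}{\sqrt{1+\alpha^2(1-\rho^2)}},
$$
and $\lambda\to2\alpha$ as $\rho\to1$. Write $Q_\lambda$ for the quantile function of $s_\lambda$, and $\iota_\lambda=s_\lambda\circ Q_\lambda=1/Q_\lambda'$. With $\psi=(\rho,\alpha)$, the copula density is
$$
c(u_1,u_2;\psi)=\frac{2\phi_2(x_1,x_2;\rho)\Phi(\alpha x_1+\alpha x_2)}{s_\lambda(x_1)s_\lambda(x_2)},\qquad x_j=Q_\lambda(u_j).\tag{1}
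$$
The parameter $\alpha$ governs the asymmetry between the lower and upper tails, and $\alpha=0$ gives the Gaussian copula.

### 2.2 Semi-modular inference

From observations $y_0,\dots,y_n$ form the pairs $(y_{t1},y_{t2})=(y_t,y_{t-1})$, $t=1,\dots,n$. Both coordinates have marginal model $F(\cdot;\eta)$, with density $f(\cdot;\eta)$. Let $r_{tj}$ be the rank of $y_{tj}$ in column $j$, and set
$$
u_{tj}=\gamma F(y_{tj};\eta)+(1-\gamma)v_{tj}.\tag{2}
$$
Let $\bar c_t(\psi,\eta)$ be the average of $c(u_{t1},u_{t2};\psi)$ as $(v_{t1},v_{t2})$ ranges over the cell $\prod_j[(r_{tj}-1)/(n+1),\,r_{tj}/(n+1)]$. After its latent variables are integrated out, the first stage of the SMP of Kock et al. is
$$
\Pi_{n,\gamma}(d\psi,d\eta)\propto p(\psi,\eta)\prod_{t=1}^n\bar c_t(\psi,\eta)f(y_t;\eta)f(y_{t-1};\eta)\,d\psi\,d\eta .\tag{3}
$$
Here $\eta$ is their auxiliary marginal parameter. Their second stage does not alter the distribution of $\psi$, so we omit it. The choice $\gamma=1$ gives their conventional posterior, and $\gamma=0$ the fully cut posterior. We take $\rho\in[0,1)$, $|\alpha|\le\bar\alpha$ for some $\bar\alpha>0$, and $\eta\in\mathcal E$.

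### 2.3 Persistent series

We let $y_t=X_{t/n}$, where $X$ is a process on $[0,1]$ with constant volatility $\sigma$, in the sense of Assumption 1. The leading example is the stationary autoregression
$$
y_t=\rho_ny_{t-1}+\sqrt{1-\rho_n^2}\,e_t,\qquad \rho_n=e^{-\kappa/n},\qquad y_0,e_1,\dots,e_n\ \text{i.i.d. }\mathcal N(0,1).\tag{4}
$$
Here $X$ is an Ornstein–Uhlenbeck process with $\sigma^2=2\kappa$. The copula model is then correct, with $\alpha=0$, $n(1-\rho_n)\to\kappa$ and a normal marginal.

The empirical distribution function converges to the random function $\mathbb F(x)=\int_0^1 1\{X_s\le x\}\,ds$. Its density $L$ is the local time of $X$, which is compactly supported and Hölder continuous of every order below $1/2$.

## 3 Theoretical behavior of SMI under persistence

### 3.1 Concentration results

Put $H_\gamma=\gamma F(\cdot;\eta)+(1-\gamma)\mathbb F$ and $h_\gamma=H_\gamma'$. For $|\lambda|\le2\bar\alpha$ and $\eta\in\mathcal E$, define
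$$
A_\gamma(\lambda,\eta)=\sigma^2\int\frac{h_\gamma^2\,L}{\iota_\lambda(H_\gamma)^2}\,dx\quad(0<\gamma\le1),\qquad A_0(\lambda,\eta)=6+\frac{6}{1+\lambda^2},
$$
$$
\Lambda_\gamma(\lambda,\eta)=-\frac12\log A_\gamma(\lambda,\eta)-\int L\log\iota_\lambda(H_\gamma)\,dx+2\int L\log f(x;\eta)\,dx.\tag{5}
$$
We say that a function $\theta_n$ of the parameters *concentrates at* a possibly random point $\theta^*$ if, for every $\varepsilon>0$, there is a random variable $\delta>0$ such that
$$
P\left\{\Pi_{n,\gamma}(\|\theta_n-\theta^*\|\ge\varepsilon)\le e^{-\delta n}\right\}\to1 .
$$

**Theorem 1.** *Let Assumptions 1–4 in Appendix A hold.*

*(a) Fix $0<\gamma<1$. Almost surely, $\Lambda_\gamma$ has a unique maximizer $(\lambda_\gamma,\eta_\gamma)$, and $\lambda_\gamma\ne0$. Under the SMP, $\alpha$ concentrates at $\lambda_\gamma/2$ and $n(1-\rho)$ concentrates at $A_\gamma(\lambda_\gamma,\eta_\gamma)/2$.*

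*(b) If $\gamma=1$ and every $F(\cdot;\eta)$ is normal, then $\alpha$ concentrates at $0$. In model (4) with known marginal, $n(1-\rho)$ also concentrates at $\kappa$.*

The next result covers the full cut and every sequence of partial cuts approaching it.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\gamma=\gamma_n\to0$, where $\gamma_n=0$ is allowed. Put $m_n=\min(n,1/\gamma_n)$. Under the SMP,*
$$
\left(\frac{n(1-\rho)}{\log\log m_n},\ \alpha\right)\quad\text{concentrates at}\quad(6,\,0).
$$

Let $r_t$ be the rank of $y_t$ among $y_0,\dots,y_n$, and let $z_t=\Phi^{-1}\{r_t/(n+2)\}$ be its normal score.

**Corollary 1.** *Under Assumption 1, and in particular for a Gaussian random walk, the autocorrelation $\hat\rho_n=\sum_{t=1}^nz_tz_{t-1}/\sum_{t=0}^nz_t^2$ satisfies $n(1-\hat\rho_n)/\log\log n\to6$ in probability.*

### 3.2 Interpretation of results

Theorem 1(a) and Theorem 2 hold whether or not the marginal model is correct. In model (4) with the marginal known exactly, the results are as follows.

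| Posterior | Limit of $\alpha$ (truth $0$) | Behavior of $n(1-\rho)$ (truth $\kappa$) |
|---|---|---|
| Conventional, $\gamma=1$ | $0$ | tends to $\kappa$ |
| Partial cut, $0<\gamma<1$ | random and nonzero | random finite limit |
| Vanishing influence, $\gamma_n\to0$ | $0$ | $\sim6\log\log\min(n,1/\gamma_n)$ |
| Full cut, $\gamma=0$ | $0$ | $\sim6\log\log n$ |

Both endpoints are consistent for the skewness, while no fixed value of $\gamma$ between them is. Under a partial cut, the coverage of every equal-tailed credible interval for $\alpha$ tends to zero. Replacing $X$ by $-X$ changes the sign of $\lambda_\gamma$, so the two directions of spurious asymmetry are equally likely.

To see the mechanism, note that the copula models the latent series $T(y_t)$, with $T=Q_\lambda\circ H_\gamma$, as having constant volatility. Its actual volatility is $\sigma T'(y_t)$. With a normal marginal and $\gamma=1$, this is constant at $\lambda=0$. Once ranks are mixed in, $T'$ inherits the peaks and troughs of $L$, and the fit uses skewness to offset them. The resulting gain in log-likelihood is of order $n$.

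Under the full cut, $T$ stretches the bounded range of the path over the whole real line. The observations near the two extremes then dominate the squared increments. Each extreme contributes $6\log\log n$ at $\lambda=0$, and the fitted $n(1-\rho)$ is half the total. A positive $\gamma$ keeps (2) away from $0$ and $1$ and stops this divergence. Consistency for $\alpha$ under the full cut is special to the skew-normal family, and its proof comes down to the inequality $2/\pi>1/2$.

## 4 Implications for bond yields

For the two yields and their lags, Table 1 of Kock et al. reports $\rho$ between 0.9949 and 0.9972. Hence $n(1-\rho)$ lies between about 2.5 and 4.6, which is the regime studied here. For the AAA yield, whose influence parameter is 0.61, the skewness is $-0.006$ under the conventional posterior and $-2.57$ under the SMP. Theorem 1 shows that a disagreement of this kind arises with probability tending to one for Gaussian data with a correct marginal. By itself it is therefore not evidence of asymmetry or of misspecification.

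We do not conclude that the asymmetry in those data is spurious. That analysis uses three series, non-normal marginals and a variational approximation. Its full cut also gives a large skewness, $-2.48$, whereas the limit in Theorem 2 is zero. Since $\log\log900\approx1.9$, that limit should not be read as a numerical approximation at this sample size.

## 5 Conclusion

Cutting a correct marginal of a persistent series distorts the fitted dependence, and the influence parameter determines the form of the distortion. A fixed partial cut keeps the fitted mean reversion bounded but creates asymmetry. A vanishing influence parameter removes the asymmetry in the limit, while the fitted mean reversion diverges.

We have not treated several series jointly, or the case where $\kappa$ grows with $n$. For the latter, Theorem 2 suggests that the full cut estimates $1-\rho$ with small relative error exactly when $\kappa/\log\log n\to\infty$. We leave this as a conjecture.

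# Appendix

## A Assumptions and preliminary results

### A.1 Assumptions

**Assumption 1.** $y_t=X_{t/n}$, where the law of $X$ on $C[0,1]$ is absolutely continuous with respect to that of $X_0+\sigma B$. Here $\sigma>0$, and $B$ is a standard Brownian motion independent of $X_0$.

**Assumption 2.** $\mathcal E$ is a compact rectangle, possibly a point. The function $F(y;\eta)$ is $C^\infty$ on a neighborhood of $\mathbb R\times\mathcal E$, and $f>0$.

**Assumption 3.** The prior is proper, and $p(\psi,\eta)\ge c_0(1-\rho)^{c_1}$ for some $c_0>0$ and $c_1\ge0$.

**Assumption 4.** On every open interval, distinct values of $\eta$ give distinct functions $f(\cdot;\eta)$, and the components of $\nabla_\eta f(\cdot;\eta)$ are linearly independent.

By Girsanov's theorem, Assumption 1 covers (4) and any nonexplosive diffusion with constant volatility and locally bounded drift. Assumption 4 is vacuous for a known marginal. It holds for any identifiable analytic family with nonsingular Fisher information, including the normal family.

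Almost sure statements and convergence in probability survive an absolutely continuous change of measure. We therefore take $X=X_0+\sigma B$ throughout, and rescale the data and the marginal model so that $\sigma=1$. Below, $\Delta$ is the first difference in $t$. The symbol $C$ denotes a constant and $K$ a finite random variable, neither depending on $n$ or on the parameters.

### A.2 Skew-normal quantiles

**Lemma 1.** *(a) We have $\iota_\lambda(1-u)=\iota_{-\lambda}(u)$. As $u\to0$, uniformly in $|\lambda|\le2\bar\alpha$ and with $\omega=1+\max(\lambda,0)^2$,*
$$
\iota_\lambda(u)\sim u\sqrt{2\omega\log(1/u)},\qquad Q_\lambda(u)^2+\iota_\lambda'(u)^2=O\{\log(1/u)\}.
$$
*(b) There are a constant $\mu_3>0$ and a function $a(\lambda)$ such that, as $\lambda\to0$, uniformly on compact subsets of $(0,1)$,*
$$
\log\iota_\lambda(u)=\log\iota_0(u)+a(\lambda)-\tfrac13\mu_3\lambda^3\Phi^{-1}(u)+O(\lambda^4).
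$$

*Proof.* (a) The identity follows by reflection. Since $\phi(y)/\Phi(y)=\max(-y,0)+O(1)$ on $\mathbb R$, we have $(\log s_\lambda)'(x)=\omega|x|+O(1)$ for $x<0$, uniformly in $\lambda$. Thus, as $x\to-\infty$, $\log s_\lambda(x)\sim-\omega x^2/2$ and $\int_{-\infty}^xs_\lambda\sim s_\lambda(x)/(\omega|x|)$. Substitute $x=Q_\lambda(u)$ and use $\iota_\lambda'=(\log s_\lambda)'\circ Q_\lambda$.

(b) Up to an increasing affine map, $s_\lambda$ is the density of $Z+\lambda V$, where $Z$ is standard normal and $V$ is an independent centered half-normal variable. Let $\mu_j=EV^j$, so that $\mu_3=\sqrt{2/\pi}\,(4/\pi-1)$, and let $\varsigma^2=1+\mu_2\lambda^2$. Taylor expansion gives
$$
E\Phi(x-\lambda V)=\Phi(x/\varsigma)-\tfrac16\mu_3\lambda^3(x^2-1)\phi(x)+O(\lambda^4).
$$
The quantile of $Z+\lambda V$ at $\Phi(z)$ is therefore $\varsigma z+\frac16\mu_3\lambda^3(z^2-1)+O(\lambda^4)$. It is jointly smooth in $(\lambda,z)$, so we may differentiate in $z$ and take logarithms. ∎

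### A.3 Discretization

For a function $g$ on the range of $X$, let $\|g\|_*$ be its supremum norm plus its Hölder seminorm of order $1/3$. The rate in part (a) below is that of Ngo and Ogawa (2011) for occupation times, and we give a direct proof.

**Lemma 2.** *(a) $\sum_{t=0}^n\{r_t/(n+1)-\mathbb F(y_t)\}^2=O_p(n^{-1/2})$.*

*(b) Simultaneously for all differentiable $T$, which may depend on $X$,*
$$
\Big|\sum_t\{\Delta T(y_t)\}^2-\int T'^2L\,dx\Big|\le O_p(n^{-1/20})\,\|T'\|_*^2 .
$$

*Proof.* (a) Let $\nu_t$ be the mass $1/(n+1)$ at $t/n$ minus Lebesgue measure on $[t/(n+1),(t+1)/(n+1)]$, an interval containing $t/n$. Put $\nu=\sum_t\nu_t$, and let $F_n$ be the empirical distribution function of $y_0,\dots,y_n$. Then
$$
E\int(F_n-\mathbb F)^2dx=-\tfrac12E\iint|X_s-X_{s'}|\,d\nu\,d\nu=-\frac1{\sqrt{2\pi}}\sum_{t,t'}\iint|s-s'|^{1/2}d\nu_t\,d\nu_{t'}.
$$
Each $\nu_t$ has total mass zero and total variation $2/(n+1)$. Bounding the kernel directly when $|t-t'|\le1$, and through its second derivative otherwise, shows that term $(t,t')$ is $O\{n^{-5/2}(1+|t-t'|)^{-3/2}\}$. The expectation is thus $O(n^{-3/2})$. The usual formula for the Cramér–von Mises statistic now gives
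$$
\sum_t\Big\{\frac{r_t-1/2}{n+1}-\mathbb F(y_t)\Big\}^2\le(n+1)\int(F_n-\mathbb F)^2L\,dx=O_p(n^{-1/2}).
$$

(b) By the mean value and intermediate value theorems, $\Delta T(y_t)=T'(X_{s_t})\Delta y_t$ for some $s_t\in[(t-1)/n,t/n]$. By Kolmogorov's inequality, the distribution function of the measure $\sum_t(\Delta y_t)^2\delta_{s_t}$ is uniformly within $O_p(n^{-1/2})$ of the identity, whatever the $s_t$.

The function $s\mapsto T'(X_s)^2$ has Hölder norm of order $1/9$ at most $K\|T'\|_*^2$, and its integral over $[0,1]$ is $\int T'^2L\,dx$. Approximating it by a step function on $M$ equal intervals bounds the error by $O_p(M^{-1/9}+Mn^{-1/2})\|T'\|_*^2$. Take $M=\lceil n^{9/20}\rceil$. ∎

### A.4 The extremes of the path

Lemma 2 is too coarse for the most extreme ranks. For these we need a bound that loses no logarithmic factor. Put $\underline r_t=\min(r_t,r_{t-1})$.

**Lemma 3.** *For all $n$ and all $k\ge1$, $\ E\sum_{t=1}^n(\Delta r_t)^2\,1\{\underline r_t\le k\}\le Ck^2$.*

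*Proof.* By time reversal it suffices to count upward steps. Fix $t$, condition on $\xi=\sqrt n\,\Delta y_t>0$, and measure heights from $y_{t-1}$ in units of $n^{-1/2}$. Read backward from $t-1$ and forward from $t$, the observations form two independent standard Gaussian random walks. They start at $0$ and $\xi$, and have $t-1$ and $n-t$ steps.

Let $I=[0,\xi]$. For such a walk $W$ started at $x$, define
$$
N_m=\#\{1\le i\le m:W_i<0\},\qquad V_m=\#\{0\le i\le m:W_i\in I\},
$$
$$
p_m=\sup_{x\in I}E_xe^{-N_m/k},\qquad q_m=\sup_{x\in I}E_x[e^{-N_m/k};W_m\in I],\qquad a_m=\sqrt{\frac k{k+m}} .
$$
Write $\lesssim$ for an inequality up to a factor $Ce^{C\xi}$.

**Step 1.** Sparre Andersen's theorem (Feller, 1971, XII.8) states that
$$
P_0(N_m=j)=\binom{2j}{j}\binom{2m-2j}{m-j}4^{-m}\le\{(j+1)(m-j+1)\}^{-1/2}.
$$
Splitting at $j=m/2$ gives $E_0e^{-N_m/k}\le Ca_m$. With probability at least $e^{-2(1+\xi)}$, each of the first $\lceil\xi\rceil$ steps exceeds one. Since $E_xe^{-N_m/k}$ increases in $x$ and decreases in $m$, it follows that $p_m\lesssim a_m$.

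**Step 2.** For $m\ge1$ let $j=\lfloor m/3\rfloor$. In $N_m$ retain only the times $1,\dots,j$ and $m-j,\dots,m-1$. Bound the transition density from time $j$ to time $m-j$ by $Cm^{-1/2}$, and reverse the last $j$ steps. This gives $q_m\le C\xi m^{-1/2}p_j^2$. Hence $q_m\lesssim(m+1)^{-1/2}a_m^2$ for all $m\ge0$, and $\sum_mq_m\lesssim\sqrt k$. Also $\sum_{i\le m}a_i\le2\sqrt{k(m+1)}$. Splitting the convolution at $m/2$ yields
$$
(q*a)_m\lesssim\sqrt k\,a_m .
$$

**Step 3.** Expand $V_m^2$ over pairs of visits to $I$, and apply the Markov property at both visits:
$$
\sup_{x\in I}E_x[V_m^2e^{-N_m/k}]\le2(q*q*p)_m\lesssim ka_m .
$$
Let $(N,V)$ and $(N',V')$ be the counts for the two walks. Then $\underline r_t=1+N+N'$ and $\Delta r_t\le V+V'$, while $1\{\underline r_t\le k\}\le e^{1-(N+N')/k}$. The conditional expectation of term $t$ is therefore
$$
\lesssim k\,a_{t-1}a_{n-t}\le k^2\{t(n-t+1)\}^{-1/2}.
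$$
Integrate over the Gaussian variable $\xi$ and sum over $t$. ∎

The next lemma supplies the constant in Theorem 2.

**Lemma 4.** *Almost surely, as $\epsilon\to0$,*
$$
\int1\{\epsilon<\mathbb F<\tfrac12\}\,\frac{L^3}{\mathbb F^2\log(1/\mathbb F)}\,dx\sim12\log\log(1/\epsilon).
$$
*The same holds with $1-\mathbb F$ in place of $\mathbb F$.*

*Proof.* Given the time of the minimum, the two parts of the path on either side of it are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof, 1984). That process is transient, and its total local time, as a function of the level, is a squared Bessel process of dimension two (Williams, 1974).

So, for almost sure statements as $x\downarrow0$, we may replace $L(\min X+x)$ by a squared Bessel process $Z_x$ of dimension four started at zero. Correspondingly, $\mathbb F(\min X+x)$ becomes $I_x=\int_0^xZ$. By Pitman and Yor (1982, (2.k)),
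$$
E\exp(-bZ_1-a^2I_1/2)=(\cosh a+2b\,a^{-1}\sinh a)^{-2}.
$$
Differentiate in $b$ at zero, and use $I^{-1}=\int_0^\infty ae^{-a^2I/2}da$ and $I^{-2}=\frac12\int_0^\infty a^3e^{-a^2I/2}da$. This gives
$$
E\frac{Z_1}{I_1}=4\int_0^\infty\frac{\sinh a}{\cosh^3a}\,da=2,\qquad E\frac{Z_1^3}{I_1^2}=96\int_0^\infty\frac{\sinh^3a}{\cosh^5a}\,da=24 .
$$
Brownian scaling is an ergodic flow, so $xZ_x/I_x$ and $xZ_x^3/I_x^2$ are stationary and ergodic in $\log x$. By the ergodic theorem,
$$
\log\frac{I_1}{I_x}=\int_x^1\frac ZI\sim2\log\frac1x,\qquad\int_x^1\frac{Z^3}{I^2}\sim24\log\frac1x .
$$
Hence $J(s)=\int1\{e^{-s}<\mathbb F<\frac12\}L^3\mathbb F^{-2}dx\sim12s$ as $s\to\infty$. The integral in the lemma is $\int_{\log2}^{\log(1/\epsilon)}s^{-1}dJ(s)$, and integration by parts gives the claim. For the maximum, replace $X$ by $-X$. ∎

## B Proofs of the main results

### B.1 The limiting criterion

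We treat two cases together.

- **Case F:** $\gamma\in(0,1]$ is fixed. Put $b_n=1$ and $(A,H,\Lambda)=(A_\gamma,H_\gamma,\Lambda_\gamma)$.
- **Case V:** $\gamma=\gamma_n\to0$, so we may assume $\gamma\le1/2$. Put $m=m_n$, $b_n=\log\log m$ and $(A,H,\Lambda)=(A_0,\mathbb F,\Lambda_0)$.

Call an array $(v_{tj})$ in $[0,1]$ *admissible* if $|(n+1)v_{tj}-r|\le2$, where $r$ is the rank of $y_{tj}$ in the whole series. Every array taken from the cells of Section 2.2 has this property. In Case V we also require $\min(v_{tj},1-v_{tj})\ge1/(2n+2)$, which gives
$$
v_{tj}\ge\frac{r}{7(n+1)},\qquad1-v_{tj}\ge\frac{n+2-r}{7(n+1)}.\tag{6}
$$
Define $u_{tj}$ by (2), and put $D_t=Q_\lambda(u_{t1})-Q_\lambda(u_{t2})$.

**Lemma 5.** *Uniformly over $\lambda$, $\eta$ and admissible arrays, $b_n^{-1}\sum_tD_t^2=A(\lambda,\eta)+o_p(1)$ and $\max_tD_t^2=O_p(1)$.*

*Proof.* Lemma 2(a) gives, uniformly,
$$
\sum_{t,j}\{u_{tj}-H_\gamma(y_{tj})\}^2=O_p(n^{-1/2}).\tag{7}
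$$
In Case F, all $u_{tj}$ and all values of $H_\gamma$ on the range of $X$ lie in a random compact subinterval of $(0,1)$. There $Q_\lambda$ has two uniformly bounded derivatives. The result follows from (7), the triangle inequality in $\ell^2$, and Lemma 2(b) with $T=Q_\lambda\circ H_\gamma$.

In Case V put $\epsilon=m^{-1/100}$. Let $\chi$ be the continuous piecewise linear function that equals one on $[2\epsilon,1-2\epsilon]$ and vanishes outside $[\epsilon,1-\epsilon]$. Split $Q_\lambda=Q^{(1)}+Q^{(2)}$, with derivatives $\chi/\iota_\lambda$ and $(1-\chi)/\iota_\lambda$, and split $D_t=D_t^{(1)}+D_t^{(2)}$ accordingly.

**Step 1: the central part.** By Lemma 1(a), $\chi/\iota_\lambda$ is bounded by $C\epsilon^{-1}$ and has Lipschitz constant at most $C\epsilon^{-2}$. We make three replacements.

1. Replacing $u_{tj}$ by $H_\gamma(y_{tj})$ changes the $\ell^2$ norm of $D^{(1)}$ by $O_p(\epsilon^{-1}n^{-1/4})$, by (7).
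2. For $T=Q^{(1)}\circ H_\gamma$ we have $\|T'\|_*\le K\epsilon^{-2}$. Lemma 2(b) replaces the sum of squares by $\int T'^2L$, with error $O_p(n^{-1/20}\epsilon^{-4})$.
3. Replacing $H_\gamma$ by $\mathbb F$ changes $T'$ by at most $K\gamma\epsilon^{-2}$.

All three errors vanish, because $m\le n$ and $\gamma\le1/m$. By Lemmas 1(a) and 4, the resulting integral is
$$
\int\frac{\chi(\mathbb F)^2L^3}{\iota_\lambda(\mathbb F)^2}\,dx\sim\Big\{\frac{12}2+\frac{12}{2(1+\lambda^2)}\Big\}\log\log\frac1\epsilon\sim A_0\,b_n,
$$
uniformly in $\lambda$. Also $\max_t|D_t^{(1)}|=O_p(\epsilon^{-1}n^{-1/4})$, by (7) and the Hölder continuity of $X$.

**Step 2: the extreme part.** By Lemma 1(a),
$$
|D_t^{(2)}|\le\frac{C}{\sqrt{\log m}}\Big(\Big|\log\frac{u_{t1}}{u_{t2}}\Big|+\Big|\log\frac{1-u_{t1}}{1-u_{t2}}\Big|\Big).\tag{8}
$$
From (2), (6) and $|\Delta r_t|\ge1$, we have $\min_ju_{tj}\ge K^{-1}(\underline r_t/n+\gamma)$ and $|u_{t1}-u_{t2}|\le5|\Delta r_t|/n+K\gamma|\Delta y_t|$. With $k_0=n/m=\max(1,n\gamma)$, this gives
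$$
\Big|\log\frac{u_{t1}}{u_{t2}}\Big|\le K\Big(\frac{|\Delta r_t|}{\underline r_t+k_0}+|\Delta y_t|\Big).
$$
Moreover,
$$
(\underline r_t+k_0)^{-2}\le4\sum_{i=0}^{\lceil\log_2m\rceil}(2^ik_0)^{-2}\,1\{\underline r_t\le2^ik_0\}.
$$
Applying Lemma 3 to each $i$, and using $\sum_t(\Delta y_t)^2=O_p(1)$, we obtain $\sum_t\log^2(u_{t1}/u_{t2})=O_p(\log m)$. The other term in (8) is handled by reflection. Hence $\sum_t(D_t^{(2)})^2=O_p(1)$, and the triangle inequality completes the proof. ∎

**Lemma 6.** *Put $k=n(1-\rho)/b_n$. Under the SMP, the distance from $(k,\alpha,\eta)$ to the set*
$$
\left\{\left(A(\lambda,\eta)/2,\ \lambda/2,\ \eta\right):(\lambda,\eta)\text{ maximizes }\Lambda\right\}
$$
*concentrates at zero.*

*Proof.* **Step 1: the copula density.** With $\bar x=(x_1+x_2)/2$, formula (1) reads
$$
\log c=-\tfrac12\log(1-\rho)-\frac{(x_1-x_2)^2}{4(1-\rho)}+G(u_1,u_2;\psi),\tag{9}
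$$
$$
G=-\log(\pi\sqrt{1+\rho})-\frac{\bar x^2}{1+\rho}+\log\Phi(2\alpha\bar x)-\log s_\lambda(x_1)-\log s_\lambda(x_2).
$$
The function $G$ extends continuously to $\rho=1$, where $G(u,u)=-\log(2\sqrt\pi)-\log\iota_{2\alpha}(u)$. By Lemma 1(a), $|G|\le C\sum_j|\log\{u_j(1-u_j)\}|$.

Write $G_t=G(u_{t1},u_{t2};\psi)$. In Case V, (6) gives $|G_t|\le C\log n$ and $n^{-1}\sum_tG_t^2\le C$, so the $G_t$ are uniformly integrable. In Case F they are bounded by $K$. In both cases, (7) and uniform continuity on compact sets give, uniformly over parameters and admissible arrays,
$$
\frac1n\sum_t\big[G_t+\log\{f(y_t;\eta)f(y_{t-1};\eta)\}\big]=\Gamma(\psi,\eta)+o_p(1),
$$
where $\Gamma=\int L\{G(H,H;\psi)+2\log f\}\,dx$. This function is continuous on $[0,1]\times[-\bar\alpha,\bar\alpha]\times\mathcal E$.

**Step 2: the cell averages.** By the mean value theorem, choose $(v_{t1},v_{t2})$ so that $c(u_{t1},u_{t2};\psi)$ equals the average of $c$ over the admissible part of cell $t$. This value is $\bar c_t$, except in Case V for the at most two cells that touch zero. For these,
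$$
\tfrac14c(u_{t1},u_{t2};\psi)\le\bar c_t\le2(n+1),
$$
where the upper bound holds because a copula has uniform marginals. By (9), the error in $\log\bar c_t$ is then at most $D_t^2/\{4(1-\rho)\}+C\log n$ in absolute value.

Let $\mathcal L_n$ be $n^{-1}$ times the logarithm of the product in (3). Lemma 5 and Step 1 give, uniformly,
$$
\mathcal L_n-\tfrac12\log\frac n{b_n}=-\tfrac12\log k-\frac{A(\lambda,\eta)}{4k}+\Gamma(\psi,\eta)+o_p(1)\Big(1+\frac1k\Big).\tag{10}
$$

**Step 3: concentration.** Any subsequence has a further subsequence along which the $o_p(1)$ term vanishes almost surely, so we may argue pathwise. Since $A$ is bounded away from zero, the right side of (10) tends to $-\infty$ as $k\to0$ or $k\to\infty$, uniformly in $\alpha$, $\eta$ and large $n$.

For $k$ in a compact subset of $(0,\infty)$ we have $\rho\to1$. The right side then converges uniformly, up to an additive constant, to
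$$
\Lambda(2\alpha,\eta)-\tfrac12(x-1-\log x),\qquad x=\frac{A(2\alpha,\eta)}{2k}.
$$
This limit is maximized exactly on the stated set. Outside an $\varepsilon$-neighborhood of that set, it falls below its maximum by a positive gap. By Assumption 3, any neighborhood of a maximizer has prior mass at least a multiple of $n^{-1-c_1}$. Bounding the numerator and denominator of the posterior gives the claim, with $\delta$ equal to half the gap. ∎

### B.2 Proofs of Theorem 2, Corollary 1 and Theorem 1(b)

*Proof of Theorem 2.* Put $d=\lambda^2/(1+\lambda^2)$, so that $A_0=12(1-d/2)$. The middle term of (5) is $-\int_0^1\log\iota_\lambda(u)\,du$, the entropy of $s_\lambda$. This density has variance $1-2d/\pi$, and the normal distribution maximizes entropy for a given variance. Therefore
$$
\Lambda_0(\lambda,\eta)-\Lambda_0(0,\eta)\le\frac12\log\frac{1-2d/\pi}{1-d/2}<0\qquad(\lambda\ne0).
$$
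Every maximizer thus has $\lambda=0$ and $A_0/2=6$. Apply Lemma 6. ∎

*Proof of Corollary 1.* The array $(r_t,r_{t-1})/(n+2)$ is admissible. Lemma 5 with $\gamma=\lambda=0$ gives $\sum_t(\Delta z_t)^2=\{12+o_p(1)\}\log\log n$. Now
$$
1-\hat\rho_n=\frac{\sum_t(\Delta z_t)^2+z_0^2+z_n^2}{2\sum_tz_t^2}.
$$
Here $\sum_tz_t^2\sim n$. Also $z_0$ and $z_n$ are $O_p(1)$, because $\mathbb F(X_0)$ and $\mathbb F(X_1)$ lie in $(0,1)$ almost surely. ∎

*Proof of Theorem 1(b).* With $T=Q_\lambda\circ F(\cdot;\eta)$,
$$
\Lambda_1=\Big\{\int L\log T'-\frac12\log\int T'^2L\Big\}+\int L\log f .
$$
By Jensen's inequality the term in braces is at most zero, and equality forces $T$ to be affine on an interval. For a normal marginal, equality holds at $\lambda=0$. It fails for $\lambda\ne0$, because the analytic function $\log\Phi(\lambda x)$ is not quadratic on any interval. So every maximizer has $\lambda=0$. In model (4) with known marginal, $A_1=2\kappa$ there. Apply Lemma 6. ∎

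### B.3 Proof of Theorem 1(a)

Fix $0<\gamma<1$, condition on $X_0=x_0$, and drop the subscript $\gamma$. By Lemma 6, it remains to show that the maximizer of $\Lambda$ is almost surely unique and has $\lambda\neq0$. We perturb $\sqrt L$ in finitely many directions and apply a standard transversality argument. The roughness of $L$ supplies the required nondegeneracy.

**Step 1: a class of null sets.** For a nonzero continuous function $g$ with compact support, define the probability density
$$
L_g(x)=\|g\|_2^{-1}\,g\big(\|g\|_2(x-x_0)\big)^2 .
$$
Let $\tau$ be an independent exponential time with mean two, and let $R(x)$ be the square root of the local time of $B$ at level $x$ and time $\tau$. Then $\|R\|_2^2=\tau$, and by scaling $L_R$ has the law of $L$. We therefore take $L=L_R$.

Fix a compact interval $J$ with rational endpoints, and work on the event $E_J$ that $J$ lies strictly between $0$ and $B_\tau$. These countably many events cover almost every outcome.

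Ray's theorem (Ray, 1963; Borodin and Salminen, 2002, Part I, Chapter V) states that, given $B_\tau$, the process $R$ is Markov in the level $x$. Between $0$ and $B_\tau$ it is the strictly positive diffusion $dR=\{1/(2R)-R\}dx+dW$. By Girsanov's theorem, given also its values outside $J$, its law on $J$ is absolutely continuous with respect to that of a Brownian bridge.

Let $\mathcal V_N$ be the span of the first $N\ge2$ functions in the sine basis of $L^2(J)$, extended by zero. A *sphere* is a set $S=\{g\in g_0+\mathcal V_N:\|g\|_2=\text{const}\}$ of positive radius. We claim:

> (N) If, for some $N$, a universally measurable set $\mathcal N$ meets every sphere in a set of surface measure zero, then $P(R\in\mathcal N,\ E_J)=0$.

Indeed, by polar coordinates $\mathcal N$ is Lebesgue null in every translate of $\mathcal V_N$. By Fubini's theorem, almost every $\mathcal V_N$-shift of the Brownian bridge avoids $\mathcal N$ almost surely. By the Cameron–Martin theorem, so does the bridge itself. The sets used below are projections of Borel sets, and so are universally measurable.

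**Step 2: the first variation.** On a sphere, $L_g$ is quadratic in the coordinates of $g$. Since $\gamma>0$, the criterion $\Lambda$ computed from $L_g$ is smooth in $(\lambda,\eta,g)$. A tangent direction is a function $v\in\mathcal V_N$ orthogonal to $g$. It perturbs $L_g$ by
$$
\zeta(x)=2\|g\|_2^{-1}(gv)\big(\|g\|_2(x-x_0)\big),
$$
which is supported on $J'=x_0+J/\|g\|_2$. Differentiating (5), the corresponding derivative of $\Lambda$ is $\int\mathcal K\zeta\,dx$, where
$$
\mathcal K=-w\left\{\tfrac32(1-\gamma)^2L^2+2\gamma(1-\gamma)fL\right\}+\mathcal K_0,\qquad w=\frac1{A\,\iota_\lambda(H)^2},\tag{11}
$$
$$
\mathcal K_0(x)=-\tfrac12\gamma^2wf^2-\log\iota_\lambda(H)+2\log f+(1-\gamma)\int_x^\infty(wh^2-1)\,L\,(\log\iota_\lambda)'(H)\,dy .
$$
Because $H$ is $C^1$, the functions $w$ and $\mathcal K_0$ are $C^1$ in $x$, as are their derivatives in the parameters.

At $g=R$, the following holds almost surely on $E_J$:

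> (R) If $p_0,p_1,p_2\in C^1(J')$ and $\int(p_2L^2+p_1L+p_0)\zeta\,dx=0$ for all tangent directions and all $N$, then $p_2=p_1=0$ on $J'$.

To see this, note that $R>0$ on $J$ and $\bigcup_N\mathcal V_N$ is dense in $L^2(J)$. The hypothesis therefore makes $p_2L^2+p_1L+p_0$ constant on $J'$. By Step 1, $L$ is not $C^1$ on any subinterval of $J'$. The implicit function theorem then forces $2p_2L+p_1=0$ throughout $J'$. If $p_2$ were nonzero at some point, this equation would make $L$ a $C^1$ function nearby. Hence $p_2=p_1=0$.

**Step 3: uniqueness.** On each sphere, $\max_{\lambda,\eta}\Lambda$ is a Lipschitz function of $g$, and so is differentiable almost everywhere. At a point of differentiability, all maximizers have the same first variation. By (N), this holds almost surely on $E_J$ at $g=R$, for every $N$.

Apply (R) to the difference of the kernels (11) at two maximizers $(\lambda_1,\eta_1)$ and $(\lambda_2,\eta_2)$. Since $0<\gamma<1$, both $w$ and $wf$ agree on $J'$. Assumption 4 gives $\eta_1=\eta_2$. Then $\iota_{\lambda_1}/\iota_{\lambda_2}$ is constant on the interval $H(J')$, and hence on $(0,1)$ by analyticity.

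The two skew-normal laws thus differ by an increasing affine map and have the same coefficient of skewness. That coefficient, $\mu_3\lambda^3(1+\mu_2\lambda^2)^{-3/2}$, is strictly increasing in $\lambda$. So $\lambda_1=\lambda_2$.

**Step 4: the maximizer is not symmetric.** Define $\tilde\Lambda(\beta,\eta)$ by (5), with $\iota_\lambda(u)$ replaced throughout by $\iota_0(u)\exp\{-\beta\Phi^{-1}(u)\}$. Step 2 applies to $\tilde\Lambda$ with the same replacement. Multiplying $\iota_\lambda$ by a constant leaves (5) unchanged, so Lemma 1(b) gives
$$
\Lambda(\lambda,\eta)=\tilde\Lambda(\mu_3\lambda^3/3,\eta)+O(\lambda^4).
$$
Let $\mathcal F$ be one of the finitely many relatively open faces of $\mathcal E$, including its interior, and let $e$ be its dimension. Let $\Psi(\eta,g)\in\mathbb R^{1+e}$ be the gradient of $\tilde\Lambda$ at $\beta=0$, taken in $\beta$ and along $\mathcal F$. If $(0,\eta)$ maximizes $\Lambda$ and $\eta\in\mathcal F$, then $\Psi(\eta,R)=0$. We show that almost surely there is no such zero.

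On a sphere $S$, call a zero $(\eta,g)$ of $\Psi$ *regular* if the derivative of $\Psi$ in $g$ along $S$ is onto $\mathbb R^{1+e}$. The regular zeros form a submanifold of $\mathcal F\times S$ of dimension
$$
e+(N-1)-(1+e)=N-2 .
$$
Its projection onto $S$ has surface measure zero. By (N), almost surely on $E_J$, there is no regular zero with $g=R$ for any $N$.

Suppose that $(\eta,R)$ is nevertheless a zero. The ranges of the derivatives increase with $N$, and none equals $\mathbb R^{1+e}$. So some nonzero vector $(b,a)\in\mathbb R\times\mathbb R^e$ is orthogonal to all of them. Let a dot denote the derivative in $(\beta,\eta)$ along $(b,a)$. Then $\int\dot{\mathcal K}\zeta\,dx=0$ for every tangent direction, and (R) gives
$$
\dot w=0\quad\text{and}\quad\dot wf+w\dot f=0\qquad\text{on }J'.
$$
Thus $\dot f=0$ on $J'$, and $a=0$ by Assumption 4. It follows that
$$
0=\dot w/w=-\dot A/A+2b\,\Phi^{-1}(H)\qquad\text{on }J'.
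$$
Since $H$ is strictly increasing, $b=0$, which is a contradiction. Hence $\lambda_\gamma\ne0$ almost surely. ∎
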